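# Accurate Learning, Fast Mixing or Small Memory? A Near-Optimal Caching Algorithm for Every Popularity Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A caching algorithm is a finite-state automaton that learns popularity. It can be judged by its stationary hit probability, its mixing time and its memory. We show that under independent requests a single algorithm, CASCADE, nearly attains the best trade-off among the three, for every popularity law and without knowing the law. Consider any algorithm with cache size $m$ and $S$ bits of state that mixes within $T$ requests under a given law. It may be designed for that law, provided it does not know which item has which rank. If $S$ exceeds $m$ by a polylogarithmic factor, then CASCADE with at most $S$ bits mixes within $T$ times a polylogarithmic factor. Its stationary hit probability is at least that of the other algorithm, less $m/T$ and an inverse-polynomial error. The proof rests on a memory lower bound that holds at every law. We also obtain explicit formulas, up to polylogarithmic factors, for the least mixing time at a given accuracy, and a variant of the algorithm that need not know the time scale.

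## I. Introduction

Content popularity changes, so a cache has to identify the popular items both accurately and quickly. It also has to do so with little memory, since the library is too large to keep statistics on every item.

Li, Shakkottai, Lui and Subramanian [1] proposed treating cache design as distribution learning by small automata. They measured accuracy by the distance from the stationary distribution to the ideal cache, and speed by the mixing time. They gave upper bounds on the mixing times of LRU, FIFO, RANDOM, CLIMB, $k$-LRU and LRU($\boldsymbol m$), and designed a hybrid called A-LRU. They also asked whether an optimal algorithm can be designed for a given time scale of change, and what extra levels and meta-caches contribute.

***Caching Algorithms as Bounded-Memory Learners:*** These questions call for a comparison with all automata, including those built from Bloom filters, sketches or trained models. The comparison should also hold law by law, since an algorithm that is optimal in the worst case may be poor for the law it actually meets. Without a memory limit the answer is classical: count the requests and keep the most frequent items. With a memory limit, it is not clear that one design can be nearly best for all laws.

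***Main Contributions:*** We show that one design is, under the Independent Reference Model (IRM) with an unknown ranking. Let $n$ be the library size, $m$ the cache size and $p_1\ge\dots\ge p_n$ the popularities. Below, "polylog" is a power of the logarithm of the problem parameters, and we assume $S\ge m\cdot\mathrm{polylog}$.

1. *One algorithm matches all others* (Theorem 1 and Corollary 1). Take any algorithm with $S$ bits and mixing time $T$. CASCADE, with $S$ bits and mixing time $T\cdot\mathrm{polylog}$, places at least as many of the $r$ most popular items in its first $k$ positions, in expectation and up to an inverse-polynomial error $\eta$. This holds for all $k\le m$ and all $r$ with $p_r\ge1/T$. Its hit probability is therefore smaller by at most $m/T+\eta$. There is no multiplicative loss in accuracy, even when neither algorithm is close to the ideal cache.

2. *The trade-off is explicit* (Theorem 5 and Corollary 2). If $p_m>p_{m+1}$, the least mixing time at which the $m$ most popular items can be held with probability $3/4$ is, up to polylog factors,
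$$\frac{p_m}{(p_m-p_{m+1})^2}+\frac1S\sum_{j>m}\frac{p_j}{(p_m-p_j)^2}.$$
For a Zipf law with exponent in $(0,1)$ and $n\ge4m$, a small relative loss $\varepsilon\ge m^{-2}$ in hit probability takes mixing time $1/(\varepsilon p_m)+1/(Sp_m^2)$, again up to polylog factors.

3. *The time scale need not be known* (Theorem 6). From any initial state, a variant matches the hit probability that any $S$-bit algorithm reaches after $t$ requests, for all $t$ up to a chosen horizon. The price is polylog factors in time and memory, and an additive loss of $m/t+t^{-1/2}+O(\eta)$.

The powers of the logarithm are large, and we have not tried to reduce them.

***Related Work:*** The convergence of particular rules is studied in [1]–[3]. The transposition rule for lists was recently shown to be within an additive constant of optimal [4], and to reach such a cost in polynomial time [5]. Regret bounds for caching appear in [6], [7], with lower bounds that do not involve memory. Learning by finite automata goes back to Hellman and Cover [8]. Counter-based methods for frequent items in stochastic streams are analyzed in [9], [10].

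The closest results concern the needle problem, in which one item of probability $\theta$ is planted in a sparse uniform background. Lovett and Zhang [11] proved that detecting it from $t$ samples needs $St\theta^2\log t=\Omega(1)$, and Braverman et al. [12] removed the logarithm. Other planted problems are treated in [13]–[15]. Those bounds concern specific hard distributions, on which they are sharper than ours by logarithmic factors. Our bound applies to each item of an arbitrary law, and one algorithm matches it at every level of accuracy.

Several of our tools are borrowed. Cutting time into random intervals with one planted request each is the idea of [11]. Summing information over items, with a strong data processing inequality, follows [14], [15]. Our chain rule is a version of the subadditivity of Hellinger distance [16]. CASCADE combines the stacked meta-caches of $k$-LRU [17] with successive halving [18]. Lemma 1 is the Bahadur–Goodman principle [19], and Lemma 4 is the Poisson clock argument of [20]. We prove the versions that we use.

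***Paper Organization:*** Section II gives the model and the algorithm. Section III states the main theorem and the limits that every algorithm obeys. Section IV analyzes the steady state of CASCADE and proves the main theorem. Section V treats mixing times, and Section VI the adaptive variant. Section VII concludes. The remaining proofs are in the Appendices.

## II. Preliminaries

***Traffic Model:*** Requests are independent, and the item of rank $j$ is requested with probability $p_j$, where $p_1\ge\dots\ge p_n>0$. Algorithms see only names, which are assigned to ranks by a uniformly random permutation. In the analysis we call an item by its rank. We write $[r]=\{1,\dots,r\}$ and $p(J)=\sum_{j\in J}p_j$, and likewise for other vectors.

***Caching Algorithms:*** An *algorithm with $S$ bits* has at most $2^S$ states and makes a randomized transition at each request. Its state determines an ordered list of at most $m<n$ distinct names, which are the cached items. It may depend on the vector $p$, on the time, and on a read-only random seed. It may not depend on the permutation.

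For a time-homogeneous algorithm, the *mixing time under $p$* is the number of requests needed to come within total variation distance $1/4$ of stationarity. It is maximized over initial states, permutations and seeds.

***Accuracy:*** For a random list, let $\Gamma(k,r)$ be the expected number of items of $[r]$ in its first $k$ positions, and let $H$ be its expected hit probability. The ideal list $(1,\dots,m)$ maximizes every $\Gamma(k,r)$ and has $H^*=p([m])$. Like the $\tau$-distance of [1], the array $\Gamma$ reflects order as well as content.

***CASCADE:*** The parameters are a width $W$, a time scale $s=2^L$ and an integer precision $\kappa$. A *block of mean $\mu$* consists of the next $\mathrm{Poi}(\mu)$ requests. To *score* a set of names on a block, give each name its number of requests in the block plus an independent uniform mark in $(0,1)$.

Given thresholds $c_1,\dots,c_L$, define the following procedures. Each call reads fresh requests.

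- Pool(0) returns the names requested in a block of mean 1.
- Pool($\ell$) takes the union of two calls of Pool($\ell-1$), scores it on a block of mean $2^\ell$, and returns the names that score above $c_\ell$.

A *round* has two steps.

1. For $\ell=1,\dots,L$, form and score the union as in Pool($\ell$). Set $c_\ell$ to the $(W+1)$-th largest score, or to 0 if there are at most $W$ names.
2. Call Pool($L$), score the result on a new block of mean $s$, and output its best $m$ names in order (all of them, if there are fewer).

A round is padded to last exactly $R=16\kappa s$ requests. At its end, the output replaces the cached list and the working memory is erased. The algorithm then idles, and starts a new round with probability $1/R$ at each request. Fetching newly listed items only when they are next requested would lose at most $m$ hits per round.

To make the state finite, we keep $2\kappa$ bits of each mark. We also abandon a round, with empty output, if it overruns $R$ requests or if a call returns more than $9W$ names.

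***Conventions:*** The letters $c,C$ denote positive absolute constants, which may change from line to line. We always assume $\kappa\ge C\ln(nst)$, where $s$ and $t$ are the time parameters of the statement at hand, an absent one being 1. CASCADE then stores $O(\kappa)$ lists of $O(W)$ entries, or $O(\kappa^2W)$ bits when $W\ge m$.

A quantity is *negligible* if it is at most $(nst\kappa)^{O(1)}e^{-\kappa}$, and hence at most $\eta:=e^{-\kappa/2}$. We write $a\succeq b$ if $a\ge b$ up to a negligible additive term, and "w.h.p." if an event fails with negligible probability.

If $N$ has mean $\mu$ and is Poisson or a sum of independent Bernoulli variables, the Chernoff bound gives
$$\Pr\big(|\sqrt N-\sqrt\mu|\ge\sqrt\kappa\big)\le2e^{-\kappa}.\tag{1}$$

## III. Learning Error

### A. Comparison with an Arbitrary Algorithm

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $t\ge\kappa$ and*
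$$W\ge C\kappa^4m,\qquad s\ge C\kappa^8\,t\,(1+S/W).\tag{2}$$
*Let $p$ be any law. Let $A$ be the list held after $t$ requests by any algorithm with $S$ bits, started from a fixed state. Let $U$ be the output of one round of CASCADE. Then*
$$\Gamma_U(k,r)\ge\Gamma_A(k,r)-\eta\quad\text{for all }k\le m\text{ and all }r\text{ with }p_r\ge1/t,\tag{3}$$
*and $H_U\ge H_A-m/t-\eta$.*

**Remark 1.** The width $W$ may be far smaller than $S$. Thus, at every law, memory can be exchanged for time at a linear rate up to polylog factors, down to $m\cdot\mathrm{polylog}$ bits.

### B. Limits on Every Algorithm

Fix the competing algorithm, $t\ge\kappa$ and $k\le m$. For a vector $q$ of rates, let item $j$ be requested according to a Poisson process of rate $q_j$ on $[0,4t]$. Feed the algorithm the first $t$ requests, or all of them if there are fewer. Let $x_j(q)$ be the probability that $j$ ends in the first $k$ positions, and put $x_j=x_j(p)$.

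Then $\sum_jx_j\le k$. By (1), $x([r])$ differs negligibly from $\Gamma_A(k,r)$. Since the names are random, permuting $q$ permutes $x(q)$.

The first two limits hold for any amount of memory. They are proved in Appendix A.

**Lemma 1.** *Let the items $j$ of a fixed set have independent counts $N_j\sim\mathrm{Poi}(sp_j)$. Consider randomized rules that choose at most $h$ items from the counts and commute with permutations of the items. For every $r$, the expected number of chosen items in $[r]$ is maximized by taking the $h$ largest counts, with ties broken at random.*

**Lemma 2.** *(a) If $p_i\ge p_j$, then $(x_i-x_j)^2\le8t(p_i-p_j)^2/p_i$.*

*(b) Let $\theta=p_r\ge1/t$, $D=16\kappa\sqrt{t\theta}$ and $w_j=e^{2D(p_j-\theta)/\theta}$. Suppose $|p_j-\theta|\le\theta/D$. Then $x_j\preceq w_jx_r$ if $j\le r$, and $x_j\succeq w_jx_r$ if $j>r$.*

The third limit says that, with little memory, an item cannot be singled out from a large mass of less popular ones. For $\delta\in(0,1]$ let
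$$J_i(\delta)=\{j:(1-\delta)p_i\le p_j\le p_i\}.$$

**Theorem 2.** *For every law, every algorithm with $S$ bits, every $i$ with $p_i\ge1/t$ and every $\delta\in(0,1]$,*
$$x_i\le\frac{Cp_i}{p(J_i(\delta))}\Big(m+\kappa^4(S+\kappa)\,t\,p_i\,\delta^2\Big).\tag{4}$$

The proof is in Appendix B.

## IV. Steady State Distribution

The timing of rounds does not depend on the requests, so the stationary list of CASCADE is distributed as the output $U$ of one round.

### A. The Pool

We first consider a round with exact marks and no abandonment. Given the thresholds, items belong to Pool($\ell$) independently, because the counts in a block are independent Poisson variables. Let $\varphi_\ell(y)$ be the probability that an item of popularity $y$ scores above $c_\ell$. It is nondecreasing in $y$. The inclusion probabilities satisfy
$$a_j(0)=1-e^{-p_j},\qquad a_j(\ell)=\varphi_\ell(p_j)\,a_j(\ell-1)\big(2-a_j(\ell-1)\big).\tag{5}$$
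In particular $a_j(\ell)$ is a nondecreasing function of $p_j$. Put $a_j=a_j(L)$.

Call the thresholds *good* if, at each level, $\sum_ja_j(\ell)\le4W$, and either $c_\ell=0$ or $\sum_ja_j(\ell)\ge W/4$.

**Lemma 3.** *If $W\ge C\kappa$, then w.h.p. the thresholds are good and the finite-state round agrees with the exact round.*

*Proof.* Condition on $c_1,\dots,c_{\ell-1}$. Let $\Phi(y)$ be the expected number of candidates at level $\ell$ that score above $y\ge0$. It is continuous and nonincreasing, and $\sum_ja_j(\ell)=\Phi(c_\ell)$.

If $\Phi(0)>4W$, choose $y$ with $\Phi(y)=4W$. By (1), w.h.p. more than $W$ scores exceed $y$, so $\Phi(c_\ell)\le4W$. Next let $y'$ be the least point with $\Phi(y')\le W/4$. W.h.p. at most $W$ scores exceed $y'$, so $c_\ell\le y'$. Then either $c_\ell=0$ or $\Phi(c_\ell)\ge\Phi(y')=W/4$.

With good thresholds, each of the $O(s)$ calls returns at most $9W$ names w.h.p. A call of Pool($\ell$) reads $\mathrm{Poi}((\ell+1)2^\ell)$ requests. So a round reads a Poisson number of requests with mean at most $4(L+1)s\le R/4$. Finally, w.h.p. no two marks agree in their first $2\kappa$ bits. ∎

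From now on we fix good thresholds. The next result is the counterpart of (4).

**Theorem 3.** *Let $W\ge C\kappa$ and $p_i\ge\kappa/s$. At least one of the following holds:*

*(a) $a([i])\ge W/11$;*

*(b) $a_i\succeq1$;*

*(c) for some $\delta\in(0,1]$,*
$$a_i\succeq1-\exp\left(-\frac{c\,W\,p_i\,(1+sp_i\delta^2)}{\kappa^2\,p(J_i(\delta))}\right).$$

*Proof.* Put $\theta=p_i$. Let $\ell$ be the last level with $\varphi_\ell(\theta)<1-2e^{-\kappa}$, or 0 if there is none, and put $\mu=2^\ell$. A call of Pool($L$) contains $s/\mu$ independent calls of Pool($\ell$). An item of $[i]$ returned by one of them passes all later tests w.h.p. Hence
$$a_j\succeq1-(1-a_j(\ell))^{s/\mu}\qquad(j\le i).\tag{6}$$
If $\ell=0$, this gives $a_i\succeq1-e^{-s\theta}$, which is (b). Assume $\ell\ge1$. Then $c_\ell>0$, so $\sum_ja_j(\ell)\ge W/4$.

*Locating the mass.* If $\mu\theta<256\kappa$, put $\delta=1$. Otherwise put $\delta=8\sqrt{\kappa/(\mu\theta)}\le1/2$. In both cases $\mu\theta\delta^2\le256\kappa$. Write $J=J_i(\delta)$.

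In the first case $[i]\cup J=[n]$. In the second case, the choice of $\ell$ and (1) give $\sqrt{c_\ell}>\sqrt{\mu\theta}-\sqrt\kappa$. Any $j\notin[i]\cup J$ then has $\sqrt{\mu p_j}\le\sqrt{\mu\theta}-4\sqrt\kappa$, so $a_j(\ell)$ is negligible.

Thus the $a_j(\ell)$ sum to at least $W/10$ over $[i]$ or over $J$. If they do over $[i]$, then (6) gives (a). Assume that they do over $J$.

*Comparing $i$ with $J$.* We claim that
$$a_j(\ell)\le257\kappa\,(p_j/\theta)\,a_i(\ell)\qquad(j\in J).\tag{7}$$
If $\delta\le1/2$, this follows from $a_j(\ell)\le a_i(\ell)$ and $p_j\ge\theta/2$.

If $\delta=1$, put $A_h=1-e^{-2^h\theta}$, so that $A_{h+1}=A_h(2-A_h)$ and $a_i(h)\le A_h$. By (5),
$$a_i(h+1)\ge\varphi_{h+1}(\theta)\,a_i(h)\,A_{h+1}/A_h,\qquad a_j(h+1)\le2\varphi_{h+1}(\theta)\,a_j(h).$$
Induction from $h=0$ gives $a_j(h)A_h\le2^hp_j\,a_i(h)$. Since $A_\ell\ge\mu\theta/(1+\mu\theta)$ and $\mu\theta<256\kappa$, claim (7) follows.

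Summing (7) over $J$ yields $a_i(\ell)\ge cW\theta/(\kappa\,p(J))$. Also,
$$1+s\theta\delta^2\le(s/\mu)(1+\mu\theta\delta^2)\le257\kappa\,s/\mu.$$
Substituting both bounds in (6) gives (c). ∎

### B. From the Pool to the Cache

Theorems 2 and 3 will show that the pool offers many times more good items than the competitor holds. The next lemma turns such a surplus into a bound under a hard capacity.

**Lemma 4.** *Let $y_j\in[0,1]$, and let $N$ count independent events whose probabilities are at least $1-e^{-\kappa y_j}$. Then $\mathbb E\min(k,N)\ge(1-e^{-\kappa})\min(k,\sum_jy_j)$ for every integer $k\ge1$.*

*Proof.* Let $j$ join a set $\Sigma_u$ at an exponential time of rate $y_j$. Put $g(u)=\mathbb E\min(k,|\Sigma_u|)$ and $v=\min(k,\sum_j y_j)$. While $|\Sigma_u|<k$, the set grows at rate at least $\sum_jy_j-|\Sigma_u|$. Hence $g'\ge v-g$, and $g(\kappa)\ge(1-e^{-\kappa})v$. Finally, $N$ stochastically dominates $|\Sigma_\kappa|$. ∎

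*Proof of Theorem 1.* Put $K=2e^4\kappa^2$. By (2) and (4), the exponent in Theorem 3(c) is at least $Kx_i$ in absolute value, whatever $\delta$ is. So for every $i\le r$,
$$a([i])\ge W/11\qquad\text{or}\qquad a_i\succeq1-e^{-Kx_i}.\tag{8}$$
We must show that $\Gamma_U(k,r)\succeq x([r])$.

**Case 1: $a([r])<W/11$ and $x_r\ge\kappa/K$.** By (8) and monotonicity, w.h.p. the pool contains $[r]$. Adding the other items to the pool can only lower the number of items of $[r]$ among the $k$ best scores. So, up to a negligible term, $U$ does at least as well as taking the $k$ largest of all $n$ counts.

The competitor can be simulated from these counts. Place the requests uniformly in $[0,s]$, keep those in $[0,4t]$, and assign random names. Lemma 1 now gives the claim.

**Case 2: $a([r])\ge W/11$ or $x_r<\kappa/K$.** Take $\theta$, $D$ and $w$ from Lemma 2(b). Define
$$F=\{j:p_j>\theta(1+1/D)\},\qquad B_+=[r]\setminus F,\qquad B_-=\{j>r:p_j\ge\theta(1-1/D)\}.$$
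Put $B=B_+\cup B_-$, $\gamma=w(B_+)/w(B)$ and $y=x_r\,w(B)$. Note that $1\le w_j\le e^2$ on $B_+$ and $w_j\le1$ on $B_-$.

*The competitor.* Lemma 2(b) gives $x(B_+)\preceq\gamma y$ and $x(B_-)\succeq(1-\gamma)y$. Together these imply $x(B_+)\preceq\gamma\,x(B)\le\gamma(k-x(F))$. Hence
$$x([r])\preceq(1-\gamma)\,x(F)+\gamma\min\big(k,\,x(F)+y\big).\tag{9}$$

*A weaker selection rule.* Let $Y$ be the number of pool items in $F$. By (2), $\sqrt{\kappa/s}\le\sqrt\theta/(100D)$. So w.h.p. each of these $Y$ items outscores every item outside $[r]$.

On that event, CASCADE does at least as well as the rule that takes $\min(k,Y)$ items of $F$ and then the $h=(k-Y)_+$ best scores outside $F$. Indeed, if CASCADE selects an item outside $[r]$, the two selections coincide. Otherwise CASCADE's selection cannot be improved.

By Lemma 1, applied given the pool, we may also replace "the $h$ best scores" by the following rule. Put $\lambda=2D/(s\theta)\le1/(10D)$. Accept each pool item outside $F$ independently, with a probability that depends on its count $N$:
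$$\psi(N)=e^{-4-2D}(1+\lambda)^N\;\mathbf 1\Big\{1-\tfrac1{2D}\le\tfrac N{s\theta}\le1+\tfrac2D\Big\}\le1.$$
Then choose $h$ accepted items uniformly, or all of them if there are fewer.

For $N\sim\mathrm{Poi}(sp_j)$, the mean of $\psi(N)$ is $e^{-4}w_j$ times the probability that $\mathrm{Poi}((1+\lambda)sp_j)$ lies in the indicated window. By (1), this happens w.h.p. when $j\in B_+$. For $j\notin F\cup B$, w.h.p. $N$ itself lies below the window.

Up to negligible error, therefore, only items of $B$ are accepted, and they are accepted independently. The probability is $b_j=e^{-4}a_jw_j$ on $B_+$, and at most $b_j=e^{-4}a_rw_j$ on $B_-$. Raising the latter probabilities to $b_j$ can only hurt, so we do. Let $Z$ be the number accepted. It is independent of $Y$.

*The value of this rule.* Given $h$, item $j$ is chosen with probability $b_j\,\mathbb E\min(1,h/(1+Z_{-j}))$, where $Z_{-j}$ counts the other accepted items. If $u\in B_+$ and $v\in B_-$, then $b_u\ge b_v$. So $Z_{-u}$ is stochastically smaller than $Z_{-v}$, and the expectation is at least as large for $u$ as for $v$.

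The share of $B_+$ in the expected number chosen is thus at least $b(B_+)/b(B)\ge\gamma$. Since $\min(h,Z)=\min(k,Y+Z)-\min(k,Y)$, we obtain
$$\Gamma_U(k,r)\succeq(1-\gamma)\,\mathbb E\min(k,Y)+\gamma\,\mathbb E\min(k,Y+Z).\tag{10}$$

*Comparing (9) and (10).* If $a(F)\ge W/11$, then $Y\ge k$ w.h.p. Otherwise (8) gives $a_i\succeq1-e^{-\kappa x_i}$ on $F$, and Lemma 4 applies. Either way, $\mathbb E\min(k,Y)\succeq x(F)$.

If $a([r])\ge W/11$, then $\mathbb E(Y+Z)\ge e^{-4}W/11$, so $Y+Z\ge k$ w.h.p. Otherwise $x_r<\kappa/K$, and (8) gives
$$a_r\succeq Kx_r/(1+\kappa)\ge e^4\kappa x_r.$$
Then $b_j\succeq\kappa\,x_rw_j$ and $x_rw_j\le1$ on $B$. Lemma 4 applies with the weights $x_j$ on $F$ and $x_rw_j$ on $B$. Either way, $\mathbb E\min(k,Y+Z)\succeq\min(k,x(F)+y)$.

This completes Case 2. Averaging over the thresholds and using Lemma 3 proves (3).

Finally, by summation by parts, the hit probability earned from items with $p_j\ge1/t$ is a combination of the $\Gamma(m,r)$ covered by (3). Its coefficients are nonnegative and sum to at most 1. All other items earn the competitor at most $m/t$. ∎

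## V. Analysis of Mixing Time

### A. Mixing Time of CASCADE

**Theorem 4.** *Under every law, CASCADE has mixing time at most $33R=O(\kappa s)$.*

*Proof.* From any state, the algorithm becomes idle within $R$ requests. It then stays idle until time $R$ with probability at least $(1-1/R)^R\ge1/4$. With probability at least $1/2$ it next starts a round by time $2R$, and that round overwrites the list by time $3R$.

On this event, the law of the state at time $3R$ does not depend on the initial state. So the distance to stationarity after $33R$ requests is at most $(7/8)^{11}<1/4$. ∎

**Corollary 1.** *Given $n,m,S,T$ and $\eta_0\in(0,1)$, let $\kappa=\lceil C\ln(nST/\eta_0)\rceil$ and $W\ge C\kappa^4m$. There is an $s$, independent of $p$, for which CASCADE has $O(\kappa^2W)$ bits, has mixing time $O(\kappa^{10}T(1+S/W))$ under every law, and satisfies the following. For every law $p$ and every algorithm $A$ with $S$ bits and mixing time at most $T$ under $p$, the stationary lists obey*
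$$\Gamma_U(k,r)\ge\Gamma_A(k,r)-\eta_0\quad(k\le m,\ p_r\ge1/T),\qquad H_U\ge H_A-m/T-\eta_0.$$
*If $S\ge C\kappa^6m$, then $W$ can be chosen so that CASCADE has at most $S$ bits and mixing time $O(\kappa^{12}T)$.*

*Proof.* After $t=2\kappa T$ requests, $A$ is within distance $2^{-2\kappa}$ of stationarity [21, Sec. 4.5]. Apply Theorems 1 and 4, with $s$ the least power of two allowed by (2). For the last claim take $W=\lfloor cS/\kappa^2\rfloor$. ∎

### B. The Least Possible Mixing Time

The next two results are proved in Appendix C.

**Theorem 5.** *Let $p_m>p_{m+1}$, and put*
$$V=\sum_{j>m}\frac{p_j}{(p_m-p_j)^2},\qquad\Psi=\frac{p_m}{(p_m-p_{m+1})^2}+\frac VS,\qquad\kappa=\lceil C\ln(nS\Psi)\rceil.$$
*Assume $S\ge C\kappa^6m$. Among algorithms with $S$ bits whose stationary cache holds the set $[m]$ with probability at least $3/4$, the least mixing time lies between $c\Psi/\kappa^6$ and $C\kappa^6\Psi$.*

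**Corollary 2.** *Let $p_j\propto j^{-\alpha}$ with $0<\alpha<1$, and allow constants to depend on $\alpha$. Let $n\ge4m$, $m^{-2}\le\varepsilon\le c$, $\kappa=\lceil C\ln(nS)\rceil$ and $S\ge C\kappa^6m$. Among algorithms with $S$ bits and stationary hit probability at least $(1-\varepsilon)H^*$, the least mixing time is, within a factor $C\kappa^6$,*
$$\frac1{\varepsilon p_m}+\frac1{Sp_m^2}\;\asymp\;\frac{m^\alpha n^{1-\alpha}}\varepsilon+\frac{m^{2\alpha}n^{2-2\alpha}}S.$$

**Remark 2.** This shows what metadata buys. Up to polylog factors, it reduces the mixing time in inverse proportion until $S$ reaches $\varepsilon/p_m$, and it does not help beyond that point. For fixed $\varepsilon$, with $m$ and $S$ polylogarithmic in $n$, the least mixing time is $n^{2-2\alpha+o(1)}$. This is the square of the time needed when memory is plentiful. The lower bound covers every time-homogeneous algorithm of [1] that fits in $S$ bits and reaches this accuracy.

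## VI. A-CASCADE

Dynamic A-LRU [1] passes from fast to accurate learning on a schedule that starts at time zero. We obtain a similar transition from any state, so that it recurs after each unannounced change of popularity.

**Adaptive CASCADE (A-CASCADE):** Fix a top scale $E$. For $1\le e\le E$, a common cyclic clock divides time into *$e$-periods* of $R_e=16\kappa2^e$ requests. Scale $e$ runs one round with $s=2^e$ in each $e$-period, and $U_e$ is its latest output. Each scale also has a list $M_e$. We set $M_E=U_E$, and the cache holds $M_1$.

At the start of an $e$-period with $e<E$, scale $e$ copies $U_e$ and $M_{e+1}$. It counts the hits $N$ and $N'$ that these two copies would receive during the period. At the end, it sets $M_e$ to the copy of $U_e$ if $\sqrt N>\sqrt{N'}+2\sqrt\kappa$, and to the copy of $M_{e+1}$ otherwise. The memory is $O(\kappa^3W)$ bits.

**Theorem 6.** *Let $\kappa\ge C\ln(n2^E)$. Let $t\ge\kappa$, $S$ and $e\le E$ be such that $s=2^e$ satisfies (2). Start A-CASCADE in any state, and give it at least $5R_e$ independent requests from any law $p$. Then its expected hit probability is at least*
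$$H_A-m/t-\sqrt{H^*/t}-2\eta,$$
*where $A$ is the list held after $t$ requests by any algorithm with $S$ bits, started from a fixed state.*

For the least such $e$, the delay $5R_e$ is $O(\kappa^9t(1+S/W))$. The proof is in Appendix D.

## VII. Conclusion

Under the IRM, a cascade of counting meta-caches nearly attains the best trade-off among accuracy, mixing time and memory at every popularity law. Knowing the shape of the law, or using any other data structure, gains at most polylog factors in time and memory and an additive $m/T+\eta$ in hit probability.

Our results do not settle the true logarithmic factors, the trade-off below $m\cdot\mathrm{polylog}$ bits, or the comparison on items rarer than $1/T$. Correlated requests also remain open.

## Appendix A: Limits without a Memory Constraint

*Proof of Lemma 1.* Sort the counts as $N_{(1)}\ge N_{(2)}\ge\cdots$, with random ties, and let $\pi(u)$ be the item in place $u$. A rule that commutes with permutations chooses a set of places whose law depends on the sorted counts only.

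Given the sorted counts, $\pi$ has probability proportional to $\prod_up_{\pi(u)}^{N_{(u)}}$. Let $u<v$ with $\pi(u)\notin[r]$ and $\pi(v)\in[r]$. Exchanging these two items does not decrease the product. So the conditional probability that $\pi(u)\in[r]$ is nonincreasing in $u$, and the first $h$ places are best. ∎

*Proof of Lemma 2.* For $p_u\ge p_v$, let $p'$ be $p$ with these two rates exchanged. Then $x_v=x_u(p')$.

(a) The two request processes have Hellinger affinity $\chi=\exp(-4t(\sqrt{p_u}-\sqrt{p_v})^2)$. Their squared total variation distance is at most $1-\chi^2\le8t(p_u-p_v)^2/p_u$.

(b) Take $\{u,v\}=\{j,r\}$. The likelihood ratio of $p$ to $p'$ is $(p_u/p_v)^{N_u-N_v}$, where $N_u,N_v$ are the counts on $[0,4t]$. By (1), w.h.p. under $p$,
$$N_u-N_v\le4t\theta/D+4\sqrt{8\kappa t\theta}+\kappa\le D.$$
Since $p_v\ge\theta/2$, we get $x_u\preceq(p_u/p_v)^Dx_v\le e^{2D(p_u-p_v)/\theta}x_v$. This gives both inequalities. ∎

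## Appendix B: The Memory Bound

*Proof of Theorem 2.* We use the Le Cam divergence
$$\Delta(P,Q)=\sum\frac{(P-Q)^2}{P+Q}=\mathbb E_Pf\Big(\frac{dQ}{dP}\Big),\qquad f(z)=\frac{(1-z)^2}{1+z}=z-3+\frac4{1+z}.$$
It is symmetric and jointly convex, and it obeys data processing. It is at most 2, and at most twice the Kullback–Leibler divergence. The function $f$ is 3-Lipschitz on $[0,\infty)$.

Put $\theta=p_i$ and $J=J_i(\delta)$. For $j\in J$, let $q^j$ be $p$ with the rate of $j$ raised to $\theta$. Let $\Delta_j$ be the divergence between the laws of the final list under $p$ and under $q^j$. We will prove
$$\sum_{j\in J}p_j\Delta_j\preceq C\kappa^4(S+\kappa)\,t\,\theta^2\delta^2.\tag{11}$$

**Step 1: (11) implies the theorem.** If an event has probabilities $a$ and $b$ under two laws, then $(a-b)^2/(a+b)\le\Delta$, and so $a\le2b+6\Delta$. Items $i$ and $j$ have equal rates under $q^j$, so $x_i(q^j)=x_j(q^j)$. Therefore
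$$x_i\le2x_j(q^j)+6\Delta_j\le4x_j+18\Delta_j.$$
Multiply by $p_j$ and sum over $J$. Since $\sum_{j\in J}p_jx_j\le\theta m$, and the negligible term in (11) is at most $1/t\le\theta$, we obtain (4).

**Step 2: information in an interval.** By convexity, it suffices to prove (11) for a fixed permutation and seed. Let $X_u$ be the state at time $u$, together with the number of requests read. Its entropy is at most $S+\kappa$ nats.

For an interval $I=(u,v]$, let $\omega_j$ be the arrival times of $j$ in $I$. Let $\iota_j(I)$ be the mutual information, under $p$, between $X_v$ and $\omega_j$ given $X_u$. The $\omega_j$ are independent of one another and of $X_u$, so
$$\sum_j\iota_j(I)\le S+\kappa.\tag{12}$$

**Step 3: a chain rule.** Partition $[0,4t]$ into intervals. Let $P$ be the law of the requests under $p$. Suppose that $Q$ changes only the arrivals of $j$, independently in each interval $I$, by a density $\rho_I(\omega_j)$. Sample $X$ at the endpoints. The likelihood ratio of this chain is the product of the variables $\Lambda_I=\mathbb E_P[\rho_I\mid X_u,X_v]$, each of which has mean 1 given the past.

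For $z\ge0$ and any $\Lambda\ge0$ of mean 1,
$$\mathbb Ef(z\Lambda)-f(z)=4\,\mathbb E\frac{z^2(\Lambda-1)^2}{(1+z)^2(1+z\Lambda)}\le4\,\mathbb Ef(\Lambda),$$
because $z^2(1+\Lambda)\le(1+z)^2(1+z\Lambda)$. Applying this one interval at a time, the divergence between the final lists is at most
$$4\sum_I\mathbb E_Pf(\Lambda_I).\tag{13}$$

**Step 4: one interval.** We need two estimates.

(i) *If $\rho_I\le b$ w.h.p. under $Q$, then $\mathbb E_Pf(\Lambda_I)\preceq2b\,\iota_j(I)$.*

Given $X_u$, the law of $X_v$ under $Q$ is a mixture over $\omega_j$ of its conditional laws. By convexity, its divergence from the law of $X_v$ under $P$ is at most the $Q$-average of their divergences. Bound these by 2 where $\rho_I>b$, and by twice the Kullback–Leibler divergence elsewhere. The $P$-average of that Kullback–Leibler divergence is $\iota_j(I)$.

(ii) *If $|\rho_I-1|\le b$ w.h.p. under both $P$ and $Q$, then $\mathbb E_Pf(\Lambda_I)\preceq2b^2\iota_j(I)$.*

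Clip $\rho_I$ to $[1-b,1+b]$. This changes it negligibly in $L^1(P)$, and so changes its mean and $\mathbb E_Pf(\Lambda_I)$ negligibly. After clipping, $\Lambda_I$ differs from its mean by at most $2b$ times the total variation distance between the prior of $\omega_j$ and its posterior given $(X_u,X_v)$. Now use $f(z)\le(z-1)^2$ and Pinsker's inequality.

**Step 5: the case $\delta\le1/\kappa$.** Use $\lceil4t\theta\rceil\le5t\theta$ intervals of equal length $l\le1/\theta$. If $j$ has $\xi$ arrivals in $I$, then
$$\rho_I=(\theta/p_j)^\xi e^{-(\theta-p_j)l}.$$
Under both laws, $\xi\le4\kappa$ w.h.p. In that event $-\delta\le\ln\rho_I\le8\kappa\delta\le8$. So (ii) applies with $b=C\kappa\delta$. By (12) and (13),
$$\sum_{j\in J}\Delta_j\preceq C\kappa^2\delta^2(S+\kappa)\,t\theta,$$
which gives (11).

**Step 6: the case $\delta>1/\kappa$.** The process under $q^j$ is the process under $p$ with extra arrivals of $j$ at rate $\theta-p_j$. Halve $[0,4t]$ repeatedly, to depth $2\kappa$. W.h.p. no finest interval contains two extra arrivals.

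Call a dyadic interval *marked* if it contains exactly one extra arrival, and either it is the whole interval or its parent contains at least two. Outside the negligible event, the marked intervals are disjoint and cover the extra arrivals. Given the marked intervals, these arrivals are independent and uniform in them.

An interval of length $l$ is marked with probability at most $\min(1,\theta l)^2$, since both it and its sibling must contain an extra arrival. For the whole interval this bound equals 1.

By convexity we may condition on the marked intervals and apply (13). Outside them $\rho_I=1$. On a marked interval, adding one uniform point gives $\rho_I=\xi/(p_jl)$. Under $Q$ we have $\xi\le2\theta l+3\kappa$ w.h.p., by (1). So (i) applies with $b=5\kappa\max(\theta,1/l)/p_j$.

The numbers $\iota_j(I)$ do not depend on which intervals are marked. By (12), the $4t/l$ intervals of one depth therefore contribute to $\sum_jp_j\Delta_j$ at most
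$$C\kappa(S+\kappa)\,\frac tl\,\min(1,\theta l)^2\max(\theta,1/l)\le C\kappa(S+\kappa)\,t\theta^2,$$
apart from a negligible term. There are $2\kappa+1$ depths and $1<\kappa^2\delta^2$, so (11) follows. ∎

## Appendix C: The Least Possible Mixing Time

Throughout, $k=m$ and $\theta=p_m$. If an algorithm has mixing time $T$ and $t\ge2\kappa T$, then the $x_j$ differ negligibly from its stationary inclusion probabilities. In the lower bounds we may assume that $T$ is at most the claimed expression, so that our convention on $\kappa$ holds.

*Proof of Theorem 5.* For the lower bound, $x_m\ge0.7$ and $x_{m+1}\le0.3$ for both values of $t$ used below. Lemma 2(a) with $t=2\kappa T$ gives $100\kappa T\ge\theta/(\theta-p_{m+1})^2$.

Now take $t=100\kappa T$ and put $\delta_0=1-p_{m+1}/\theta$, so that $t\theta\delta_0^2\ge1$. For $\delta\ge\delta_0$, Theorem 2 and $S\ge m+\kappa$ give
$$p(J_m(\delta))\le C\kappa^4St\theta^2\delta^2.$$
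So the items with $1-p_j/\theta\in(\delta/2,\delta]$ contribute at most $C\kappa^4St$ to $V$. At most $\kappa$ dyadic values of $\delta$ are needed, because $\delta_0\ge t^{-1/2}$. Thus $V\le C\kappa^6ST$.

For the upper bound, take $W=\lfloor cS/\kappa^2\rfloor$ and the least power of two $s\ge C\kappa^5\Psi$. Apply Theorem 3 with $i=m$. Alternative (a) is impossible, since $m<W/11$. As $p(J_m(\delta))\le m\theta+\delta^2\theta^2V$, the exponent in (c) is at least $\kappa$ in absolute value.

Hence the pool contains $[m]$ w.h.p. Since $\sqrt{sp_m}-\sqrt{sp_{m+1}}>2\sqrt\kappa$, the final scores select $[m]$ w.h.p. Theorem 4 bounds the mixing time. ∎

*Proof of Corollary 2.* Here $H^*\asymp m\theta$ and $\sum_{j>m}p_j\ge c$. Since $\sum_jx_j\le m$,
$$H^*-\sum_jp_jx_j\ge\sum_{i\le m}(1-x_i)(p_i-\theta)+\sum_{j>m}x_j(\theta-p_j).$$

Let $h=\lceil C\sqrt\varepsilon\,m\rceil$, which is at most $m/4$ for small $\varepsilon$. For $h\le u<2h$, both $p_{m-u}$ and $p_{m+u}$ differ from $\theta$ by $\Theta(\theta h/m)$. If $x_{m-u}-x_{m+u}\le1/2$ for all these $u$, the right side is at least $ch^2\theta/m>2\varepsilon H^*$, a contradiction.

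So some such difference exceeds $1/2$, and Lemma 2(a) gives $\kappa T\ge c/(\varepsilon\theta)$. Repeat the argument with $t=C\kappa T\ge1/\theta$, and apply Theorem 2 with $i=m-u$ and $\delta=1$. This gives
$$c\le\theta(m+\kappa^4St\theta)\le2\kappa^4St\theta^2,$$
so $T\ge c/(\kappa^5S\theta^2)$.

For the upper bound, take $W$ as before and the least power of two $s\ge C\kappa^5(1/(\varepsilon\theta)+1/(S\theta^2))$. We have $p(J_m(\delta))\le Cm\theta$ for $\delta\le1/2$, and $p(J_m(\delta))\le1$ otherwise. Theorem 3 again puts $[m]$ in the pool w.h.p.

By (1), w.h.p. an item $j>m$ displaces an item $i\le m$ only if $\sqrt{p_i}-\sqrt{p_j}\le2\sqrt{\kappa/s}$. Put $\beta=\sqrt{\kappa/(s\theta)}$. There are $O(\beta m)$ such items $j$, and each displacement costs $O(\beta\theta)$. The loss is $O(\beta^2m\theta)\le\varepsilon H^*/2$, apart from a negligible term. ∎

## Appendix D: Analysis of A-CASCADE

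*Proof of Theorem 6.* Trace the cached list backwards. The current $M_1$ was chosen in a 1-period that began at most $2R_1$ requests ago. The list $M_2$ copied at that moment was chosen in a 2-period that began at most $2R_2$ requests earlier, and so on.

The $e$-period reached in this way began at most $4R_e$ requests ago. If $e=E$, its round produced the list $M_E=U_E$ in question. If $e<E$, the list $U_e$ that it copied came from the preceding $e$-period. In both cases, that round and all the comparisons just traced lie within the last $5R_e$ requests.

Write $p(M)$ for the hit probability of a list $M$. Given the two lists in a comparison at scale $d$, their hit counts are binomial. By (1), w.h.p. the chosen list $M_d$ and the two copies satisfy
$$p(M_d)\ge p(M_{d+1}),\qquad\sqrt{p(M_d)}\ge\sqrt{p(U_d)}-4\sqrt{\kappa/R_d}.$$
Use the first inequality for $d<e$, and the second for $d=e$ if $e<E$. Then w.h.p.
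$$p(M_1)\ge p(U_e)-8\sqrt{\kappa H^*/R_e}\ge p(U_e)-\sqrt{H^*/t}.$$
Take expectations and apply Theorem 1 to $U_e$. ∎
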